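\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\f}{\mathbf{f}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\emph{Proof. }}
\newcommand{\epf}{\hfill$\square$\medskip}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Accelerated Wirtinger Flow:\\ Optimal convergence at every field of view}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Accelerated Wirtinger Flow (AWF) is a tuning-free algorithm for ptychography whose speed has so far been supported only by experiments. This paper proves that AWF, exactly as proposed, recovers the object and is optimally accelerated. Under a local nondegeneracy condition, the $O(1/\tau^2)$ bound of convex optimization holds after $\tau$ iterations whenever each pixel of the initial guess is within a fixed tolerance of the truth. Neither the tolerance nor the constant depends on the size of the specimen, and the bound is stable under noise. With exact data, the initial guess may also be wrong by a slowly varying phase whose range grows polynomially with the field of view. For almost every probe, this gives recovery of weak objects on strong smooth phase backgrounds from a flat initial guess. On weak $n\times n$ objects AWF needs $O(n)$ iterations, every first-order method needs $\Omega(n)$, and Wirtinger Flow needs $\Omega(n^2)$. We also show that AWF can cycle forever if the initial guess is unrestricted.
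\end{abstract}

\section{Introduction}

Ptychography separates resolution from field of view. The resolution is set by the wavelength and the detector, while the field of view can be enlarged simply by scanning a small probe over a larger area. This makes the method attractive for extended specimens such as integrated circuits and tissue sections. It also raises a basic computational question: if the instrument is fixed and the specimen grows, how many iterations does a reconstruction take, and how good must the initial guess be?

Classical algorithms slow down on large scans, because phase information has to pass from each illuminated region to the next \cite{augmented,wavefront}. Proposed remedies include phase synchronization \cite{augmented,MTW}, multigrid \cite{multigrid} and momentum. A particularly simple one is the Accelerated Wirtinger Flow (AWF) of Xu, Soltanolkotabi, Haldar, Unglaub, Zusman, Levi and Leahy \cite{AWF}. It adds Nesterov's momentum \cite{nesterov} to Wirtinger Flow (WF) \cite{WF} on the amplitude loss, with all parameters fixed in advance. AWF performs very well in simulations started from a constant image, and it has been carried over to Fourier ptychography and to tomography \cite{bostan,fabian}. The theorem in \cite{AWF}, however, concerns the iteration without momentum and shows only that its gradient tends to zero. Convergence of AWF was left open.

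Existing theory does not settle the matter. The closest results for ptychography are those of Chen and Fannjiang \cite{CF}; see also \cite{MTW}. They prove linear convergence of unaccelerated projection methods in an unquantified neighborhood of the solution, and show that the contraction factor on a $q\times q$ scan is no better than $1-C/q^2$. For the amplitude loss with momentum, Nenov, Nguyen, Balazs and Bo\c{t} \cite{nenov} prove convergence to critical points. For the fast Griffin--Lim iteration they need a momentum below $1/2$, whereas the momentum of AWF tends to one. Maunu and Molina-Fructuoso \cite{maunu} prove acceleration for real Gaussian measurements, with the intensity loss and tuned constant momentum. General local results for Nesterov's method \cite{feng} concern a neighborhood that depends on the function, and hence on the size of the specimen.

In this paper we prove that AWF recovers the object at the accelerated rate, with no restarts or safeguards, and uniformly in the field of view. The initial error is measured pixel by pixel, so its total energy may be proportional to the area of the specimen. We then allow an additional slowly varying phase error, which can make the initial guess nearly orthogonal to the object. Matching lower bounds show that no first-order method improves on AWF by more than a constant factor, and that WF is quadratically slower. To our knowledge these are the first recovery and acceleration guarantees for AWF in ptychography.

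\section{Phase retrieval}

\subsection{Ptychographic Measurements}

Pixels are points $\xi\in\mathbb{Z}^2$. We write $|\xi|$ for the maximum norm and $B(\xi,r)$ for the corresponding closed ball. The probe $\mathbf{p}$ has a finite support $S$ of diameter at most an integer $\ell\ge1$. It is moved to distinct positions $r_1,\dots,r_K\in\mathbb{Z}^2$, and we call $S_k=r_k+S$ the $k$th \emph{frame}. The object $\f_*$ is a complex function on $\Omega=\bigcup_kS_k$, which has $N$ pixels. The measured amplitudes are
\begin{equation}
\mathbf{b}=|\A\f_*|+\e,\qquad \A_k\f=\mathbf{F}\big(\mathbf{p}\odot\f(r_k+\cdot)\big),
\end{equation}
where $\A$ stacks the blocks $\A_k$, $\odot$ is the entrywise product, and $\mathbf{F}^H\mathbf{F}$ is a positive multiple of the identity. Usually $\mathbf{F}$ is a zero-padded DFT. The real vector $\e$, with blocks $\e_k$, collects noise and model errors.

We assume that the scan \emph{covers} a square $\Omega_0=\{1,\dots,n\}^2$ with $n\ge2$. This means that every frame meets $\Omega_0$, and that any two horizontally or vertically adjacent pixels of $\Omega_0$ lie in a common frame. Raster, hexagonal and irregular scans are all allowed.

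We use a global and a framewise measure of error,
\[
\dist(\f,\f_*)=\min_{c\in\mathbb{R}}\|\f-e^{ic}\f_*\|_2,\qquad
\err(\f)=\sum_{k}\min_{c\in\mathbb{R}}\|\f-e^{ic}\f_*\|_{S_k}^2 ,
\]
where $\|\cdot\|_X$ is the Euclidean norm over the pixels of $X$.

\subsection{Regular Objects}

A frame cannot see a constant phase. A relative perturbation $h$ of the object is therefore measured by
\[
[h]_k=\min_{c\in\mathbb{R}}\|h-ic\|_{S_k},\qquad [h]^2=\sum_k[h]_k^2 .
\]
Fix $\kappa>0$. We call $\f_*$ \emph{regular} if $\kappa\le|\f_*|\le1/\kappa$ and $|\A\f_*|\ge\kappa$ entrywise, and if for all $k$ and $h$
\begin{equation}\label{eq:regular}
\kappa\,[h]_k^2\le\sum_{j:\,|r_j-r_k|\le\ell}\Big\|\re\Big(\overline{\sgn(\A_j\f_*)}\odot\A_j(\f_*\odot h)\Big)\Big\|_2^2 .
\end{equation}
Here $\sgn(z)=z/|z|$ and $\sgn(0)=0$. Eq.~\eqref{eq:regular} says that, to first order, each frame is determined up to its phase by the diffraction patterns near it. We refer to $(\mathbf{p},\mathbf{F},\ell,\kappa)$ as the \emph{instrument}. All our constants depend on the instrument alone.

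\section{Reconstruction Algorithm: Guarantees for AWF}

\subsection{A Review of WF and AWF}

Both algorithms use the cost and generalized gradient
\[
\Lc(\f)=\big\|\mathbf{b}-|\A\f|\big\|_2^2,\qquad
\nabla\Lc(\f)=\A^H\big(\A\f-\mathbf{b}\odot\sgn(\A\f)\big),
\]
and the step size $\bar\mu=1/\lambda_{\max}(\A^H\A)$. WF is the iteration $\f_{\tau+1}=\f_\tau-\bar\mu\nabla\Lc(\f_\tau)$. AWF \cite{AWF} starts from $\f_{-1}=\f_0$ and sets
\begin{equation}\label{eq:awf}
\mathbf{y}_\tau=\f_\tau+\beta_\tau(\f_\tau-\f_{\tau-1}),\qquad
\f_{\tau+1}=\mathbf{y}_\tau-\bar\mu\nabla\Lc(\mathbf{y}_\tau),\qquad
\beta_\tau=\frac{\tau+1}{\tau+3}.
\end{equation}

\subsection{New Results}

Theorem~\ref{thm:main} in the Appendix shows that if $\f_*$ is regular and $\|\f_0-\f_*\|_\infty\le\epsilon_0$, then
\begin{equation}\label{eq:main}
\Lc(\f_\tau)+\err(\f_\tau)+\frac{\dist^2(\f_\tau,\f_*)}{n^2}
\le C\left(\frac{\|\f_0-\f_*\|_2^2}{\tau^2}+\|\e\|_2^2\right)
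\end{equation}
for as long as $\tau\|\e\|_\infty\le\epsilon_0$. With exact data the bound holds for all $\tau$, so AWF converges to the object up to a global phase. With noise of level $\sigma=\|\e\|_\infty\le\epsilon_0$, the framewise error per pixel reaches $O(\sigma^2)$ after $\lfloor\epsilon_0/\sigma\rfloor$ iterations, whatever the size of the specimen.

Theorem~\ref{thm:large} goes beyond a neighborhood of the solution. For exact data, it requires only that $\f_0$ be pixelwise close to $e^{i\phi}\odot\f_*$, where $\phi$ is any real function of slope at most $\epsilon_0n^{\theta-1}$ and $\theta>0$ is fixed. Such a phase can wrap on the order of $n^\theta$ times across the specimen.

\subsection{Why the Size of the Specimen Does Not Matter}

Write $\f=\f_*\odot e^u$. As a function of $u$, the cost is nearly quadratic as long as every $[u]_k$ is small, and its Hessian $H$ acts on the phase like a Laplacian with rough coefficients. AWF then resembles the damped wave equation
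\[
\ddot u+\tfrac{2}{t}\dot u+H\dot u+Hu=\text{nonlinear terms}.
\]
The danger is that waves collect the initial error from a large area and focus it on a few frames.

Dimension two rules this out. After $\tau$ iterations a pixel has been influenced by only $O(\tau^2)$ others. If each has an initial error $\epsilon$, their total squared error is $O(\epsilon^2\tau^2)$. The accelerated rate divides this by $\tau^2$. So the energy that can reach any one frame is $O(\epsilon^2)$ at all times. The accelerated rate thus keeps the iterates in the region where that rate can be proved, and an induction closes the argument.

This argument cannot afford to lose even a logarithm, which leads to a second difficulty. Since $1-\beta_\tau\sim2/\tau$, AWF has friction $2$ rather than Nesterov's $3$ \cite{SBC}. General convex theory then gives only the exponent $4/3$ \cite{ACR}, and even for quadratics the exponent $2$ is borderline \cite{ADR}. All nonlinear terms must therefore be summable in time. We obtain this from a cubic correction of the energy and from an elliptic regularity estimate.

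\section{Examples and Comparisons}

\subsection{Probes and Test Objects}

Suppose that the detector oversamples by a factor of two, as in \cite{AWF}. Proposition~\ref{prop:generic} shows that for almost every probe, all objects with transmission values near a prescribed finite set of nonzero numbers are regular, with one $\kappa$ for all sizes and scans. This includes integrated circuits built from finitely many stacks of materials.

The same proposition and Theorem~\ref{thm:large} give a guarantee for the flat initial guess used in \cite{AWF}, with no regularity assumption left to check. \emph{For almost every probe, and for almost every truncated Gaussian probe with defocus, there are $\epsilon,\theta>0$ such that AWF started from $\f_0=\mathbf{1}$ recovers from exact data every object with}
\[
\|\f_*-e^{i\phi}\|_\infty\le\epsilon,\qquad |\phi(\xi)-\phi(\xi')|\le\epsilon n^{\theta-1}|\xi-\xi'|,\qquad\phi\text{ real}.
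\]
Indeed, on each frame such an object is within $(1+\ell)\epsilon$ of a unimodular constant.

\subsection{Comparison of Ptychography Algorithms}

We call an algorithm a \emph{first-order method} if its query points and its output have the form $\f_0+\sum_j\mathbf{\Lambda}_j\nabla\Lc(\mathbf{q}_j)$. Here the $\mathbf{q}_j$ are its earlier query points, and the diagonal matrices $\mathbf{\Lambda}_j$ may be chosen in any way. This class contains WF, AWF, Error Reduction, nonlinear conjugate gradients and L-BFGS, with any line search.

Consider a probe as above, exact data, $\f_0=\mathbf{1}$, and the objects with $\|\f_*-\mathbf{1}\|_\infty\le\epsilon$ for a small $\epsilon$. Theorems~\ref{thm:main} and~\ref{thm:lower} give the following worst-case behavior, where $c>0$ is a small constant.
\begin{center}
\begin{tabular}{lcc}
 & $\err(\f_\tau)/N$ for $\tau\le cn$ & gradients needed for $\dist<c\,\epsilon\sqrt N$\\ \hline
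AWF & $O(\epsilon^2/\tau^2)$ & $O(n)$\\
any first-order method & $\Omega(\epsilon^2/\tau^2)$ & $\Omega(n)$\\
WF with step $\bar\mu$ & $\Omega(\epsilon^2/\tau)$ & $\Omega(n^2)$
\end{tabular}
\end{center}

In one respect WF is safer. Its gradient tends to zero for all measurements and all starting points \cite{AWF}. Proposition~\ref{prop:cycle} gives exact data from three two-pixel probes on which AWF cycles forever, so no such unconditional theorem holds for AWF.

\section{Discussion and Conclusions}

We have shown that the parameters proposed in \cite{AWF} already give the best possible dependence on the size of the specimen among first-order methods. Momentum changes the transport of phase information from diffusion to wave propagation, and it does so without requiring a better initial guess as the specimen grows. Methods that couple distant frames directly, such as synchronization and multigrid, lie outside our lower bound. So do sequential sweeps such as ePIE.

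The results have limitations. The probe is assumed known. The constants depend on its size and on the darkest detector pixel, and the proof does not give practical values for them. With noise, Eq.~\eqref{eq:main} covers the iterations up to the noise floor and not beyond, and Theorem~\ref{thm:large} is proved only for exact data. A joint update of the probe would couple all frames at once, so blind ptychography needs a further idea.

\appendix
\section*{APPENDIX}
\section{Theory for recovery and acceleration}

In the three theorems, $n\ge2$ is arbitrary, the scan is any scan covering $\{1,\dots,n\}^2$, and the constants depend only on the instrument.

\begin{theorem}\label{thm:main}
There are $\epsilon_0,C>0$ with the following property. If $\f_*$ is regular and $\|\f_0-\f_*\|_\infty\le\epsilon_0$, then the iterates \eqref{eq:awf} satisfy Eq.~\eqref{eq:main} for every $\tau\ge1$ with $\tau\|\e\|_\infty\le\epsilon_0$.
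\end{theorem}

\begin{theorem}\label{thm:large}
There are $\epsilon_0,C>0$ and $\theta\in(0,1)$ with the following property. Let $\f_*$ be regular and $\e=0$. Suppose that $\phi:\Omega\to\mathbb{R}$ satisfies
\[
|\phi(\xi)-\phi(\xi')|\le\epsilon_0n^{\theta-1}|\xi-\xi'|\quad\text{for all }\xi,\xi',\qquad
\|\f_0-e^{i\phi}\odot\f_*\|_\infty\le\epsilon_0 .
\]
Then for every $\tau\ge1$ the iterates \eqref{eq:awf} satisfy
\[
\Lc(\f_\tau)+\err(\f_\tau)+\frac{\dist^2(\f_\tau,\f_*)}{n^2}\le\frac{CN(1+\max\phi-\min\phi)^2}{\tau^2}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is $c>0$ such that the following holds for $0<\epsilon\le1$, exact data and $\f_0=\mathbf{1}$. In both parts the object satisfies $|\f_*|=\mathbf{1}$ and $\|\f_*-\mathbf{1}\|_\infty\le\epsilon$.

(a) If $1\le\tau\le cn$, there is an object on which the output $\f$ of every first-order method using at most $\tau$ gradients has $\err(\f)\ge c\epsilon^2N/\tau^2$ and $\dist(\f,\f_*)\ge c\epsilon\sqrt N$.

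(b) If $1\le\tau\le cn^2$, there is an object on which the WF iterates $\f_j$, $j\le\tau$, have $\err(\f_j)\ge c\epsilon^2N/\tau$ and $\dist(\f_j,\f_*)\ge c\epsilon\sqrt N$.
\end{theorem}

\begin{proposition}\label{prop:generic}
Let $\mathbf{F}$ be the DFT on a square grid whose side exceeds twice the diameter of $S$, and let $\mathcal{V}\subset\mathbb{C}\setminus\{0\}$ be finite. For almost every $\mathbf{p}\in\mathbb{C}^S$ there is $\kappa>0$ such that, for any scan, an object is regular whenever on each frame it is pixelwise within $\kappa$ of a unimodular multiple of a $\mathcal{V}$-valued pattern. For $\mathcal{V}=\{1\}$ the same holds for the probe $\mathbf{p}(\xi)=e^{-a(\xi_1^2+\xi_2^2)}$ on $\{-s,\dots,s\}^2$, $s\ge1$, for almost every $a\in\mathbb{C}$.
\end{proposition}

\begin{proposition}\label{prop:cycle}
There are three probes in $\mathbb{R}^2$, an object in $\mathbb{C}^2$ and an initial guess such that AWF, applied to the three exact two-point diffraction patterns, is periodic with least period $12$ from the first iterate on.
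\end{proposition}

\section{Proofs}

From now on, products and functions of vectors act pixelwise. The constants in $\lesssim$ and $O(\cdot)$, and the constants $c,C$, depend only on the instrument. We choose a small $\delta>0$ and then a large integer $\tau_0\ge2/\delta$, both depending only on the instrument. Whenever a term is absorbed because $\delta$ or $1/\tau_0$ is small, its coefficient is independent of both. We put $\sigma=\|\e\|_\infty$ and $\nu=\|\e\|_2$.

The scan positions are distinct, so each pixel lies in $O(1)$ frames. Hence $n^2\le N\lesssim n^2$, $K\lesssim n^2$ and $1\lesssim\bar\mu\lesssim1$.

\subsection{Logarithmic coordinates}

We use the real inner product $\ip{h}{h'}=\re\sum_\xi|\f_*|^2\,\bar h\,h'$. Its norm $\|\cdot\|$ is equivalent to $\|\cdot\|_2$. Let $G=\sum_kG_k$ and $Q=\sum_kQ_k$, where
\[
G_k(u)=\frac{\bar\mu}{2}\big\|\mathbf{b}_k-|\A_k(\f_*e^u)|\big\|_2^2,\qquad
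Q_k(h)=\bar\mu\big\|\re\big(\overline{\sgn(\A_k\f_*)}\,\A_k(\f_*h)\big)\big\|_2^2 .
\]
We write $Q(h,h')=\ip{h}{Hh'}$ for the symmetric bilinear form of $Q$. The choice of $\bar\mu$ and Eq.~\eqref{eq:regular} give
\begin{equation}\label{eq:Q}
0\le Q(h)\le\|h\|^2,\qquad [h]^2\lesssim Q(h)\lesssim[h]^2,\qquad \|\re h\|+\|Hh\|\lesssim[h]\lesssim\|h\| .
\end{equation}

The function $G_k$ depends only on $\e_k$ and on the projection of $u|_{S_k}$ orthogonal to the imaginary constants. This projection has norm $[u]_k$. When $[u]_k$ and $\sigma$ are $O(\delta)$, all entries of $|\A_k(\f_*e^u)|$ exceed $\kappa/2$, so the derivatives of $G_k$ up to order three in these variables are uniformly bounded. At $u=0$, $\e_k=0$, the value and gradient vanish and the Hessian is $Q_k$. In this convex region we therefore have
\begin{equation}\label{eq:taylor}
\begin{gathered}
|G_k''(u)(h,h')-Q_k(h,h')|\lesssim([u]_k+\sigma)[h]_k[h']_k,\qquad |Q_k(h,h')|\lesssim[h]_k[h']_k,\\
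|G_k'(0)h|\lesssim\|\e_k\|_2[h]_k,\qquad G_k(0)\lesssim\|\e_k\|_2^2 .
\end{gathered}
\end{equation}
All Taylor expansions below use Eq.~\eqref{eq:taylor}. In particular, if $\max_k[u]_k+\sigma\lesssim\delta$, then
\begin{equation}\label{eq:G}
c[u]^2-C\nu^2\le G(u)\lesssim[u]^2+\nu^2,\qquad\|\nabla G(u)\|\lesssim[u]+\nu .
\end{equation}

By the covering assumption, the sum of $|h(\xi)-h(\xi')|^2$ over adjacent pixels of $\Omega_0$ is $O([h]^2)$, and each pixel of $\Omega$ shares a frame with a pixel of $\Omega_0$. The Poincar\'e inequality on squares now gives
\begin{equation}\label{eq:sobolev}
\min_{c\in\mathbb{R}}\|h-ic\|\lesssim n[h],\qquad
\|h\|_\infty\lesssim\frac{\|h\|}{r}+(1+\log r)[h]\quad(1\le r\le n).
\end{equation}
For the second bound, join a pixel to a square of side $r$ in $\Omega_0$ by $O(1+\log r)$ nested squares whose sides at most double. The means of $h$ over consecutive squares differ by $O([h])$.

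Put $x_\tau=\f_\tau/\f_*$ and fix a logarithm $u_0$ of $x_0$. As long as no pixel of the iterates vanishes, define $v_\tau=\Log(x_\tau/x_{\tau-1})$ and $u_\tau=u_{\tau-1}+v_\tau$, with $v_0=0$. Throughout,
\[
t=\tau+3,\qquad\beta=1-2/t,\qquad Y_\tau=\|u_\tau\|^2+t^2\big(\|v_\tau\|^2+[u_\tau]^2\big).
\]
We usually drop the index $\tau$ and mark time $\tau+1$ by a superscript $+$. A run is \emph{tame} at time $\tau$ if $u_\tau$ is defined, $t\sigma\le\delta$, and
\begin{itemize}
\item[(T1)] $\|v\|_\infty\le\delta$ and $\max_k[u]_k\le\delta$;
\item[(T2)] for every $\xi\in\Omega$, the sum of $[u]_k^2$ over the frames meeting $B(\xi,t)$ is at most $t^{2\eta}$;
\item[(T3)] $\|u\|_\infty\le t^{1/4}$.
\end{itemize}
The exponent $\eta\in(0,1/40]$ comes from Lemma~\ref{lem:hole} and does not depend on $\delta$.

At a tame time we use the following quantities:
\[
V=x_\tau-x_{\tau-1},\quad y=x+\beta V=e^{w},\quad a=w-u=\Log\big(1+\beta(1-e^{-v})\big),
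\]
\[
g=\bar\mu\nabla\Lc(\f_*y)/\f_*,\quad \gamma=\nabla G(w)=\bar yg,\quad z=\nabla G(u),\quad\rho=\re u,\quad s=(\im v)^2 .
\]
AWF reads $V^+=\beta V-g$, or equivalently
\[
v^+=a-d,\qquad d=-\Log\big(1-\gamma/|y|^2\big).
\]
Pixelwise, $|a|\lesssim|v|$ and $|\rho|+|\gamma|+|d|\lesssim\delta$. Thus \emph{after a tame time, $u^+$ is defined and satisfies (T1) with $C\delta$ in place of $\delta$}. Moreover,
\begin{equation}\label{eq:crude}
\|v^+\|\lesssim\|u\|+\|v\|+\nu .
\end{equation}

\subsection{A corrected energy}

Extrapolating a rotating pixel along a straight line pushes it outward by about $s$. This effect is as large as the Hessian-driven damping of Nesterov's method \cite{SDJS}. We compensate for it by a cubic term, in the spirit of normal forms \cite{shatah}. Define
\[
\Psi=\ip{s}{2z-3v},\qquad \En=2G(u)+\|V\|^2+\Psi-\tfrac12Q(v),\qquad D=\|\gamma\|^2+\|s\|^2+[v]^2+[v^+]^2 .
\]

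\begin{lemma}\label{lem:energy}
At a tame time $\tau\ge\tau_0$ we have $\En^+\le\En-(1-\beta^2)\|V\|^2-cD$. Also
\begin{equation}\label{eq:small}
\big\||v|^2\big\|+[a]+\|z\|\lesssim\sqrt D,\qquad |\Psi|\lesssim D,\qquad\|v^+-v\|\lesssim\|v\|/t+\sqrt D .
\end{equation}
\end{lemma}

\pf Write $h\approx h'$ if $\|h-h'\|\lesssim\delta\sqrt D$. Since $\|\re v\|\lesssim[v]$, we have $|v|^2\approx s$ and $v^2\approx-s$. Expand $a=\beta v-\frac12(\beta+\beta^2)v^2+O(|v|^3)$, use $1-\beta\le\delta$, and put $\zeta=\gamma-s$. This gives
\[
a\approx\beta v+s,\qquad 1-e^{-a}\approx a+\tfrac12s,\qquad d\approx\gamma,\qquad v^+\approx\beta v-\zeta .
\]
Together with $\|z-\gamma\|\lesssim[a]$ and the fact that $s$ is real, these relations prove Eq.~\eqref{eq:small}. They also show that $[a-v-s]$ and $[\zeta-v+v^+]$ are $O(\delta\sqrt D)$. Furthermore,
\[
z^+-z\approx Hv^+,\qquad s^+\approx s .
\]
The last relation holds because $s^+-\beta^2s=\im(v^+-\beta v)\,\im(v^+ +\beta v)$.

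Expand $G$ about $w$, and use $\beta V=y(1-e^{-a})$. Up to errors $O(\delta D)$,
\begin{align*}
2G(u^+)&=2G(w)-2\|\gamma\|^2+Q(\gamma),\\
2G(u)&=2G(w)-2\ip{\gamma}{a}+Q(v+s),\\
\|V^+\|^2&=\beta^2\|V\|^2-2\ip{\gamma}{a}-\ip{\gamma}{s}+\|\gamma\|^2 .
\end{align*}
So, up to $O(\delta D)$, the quantity $2G+\|V\|^2$ decreases by $(1-\beta^2)\|V\|^2$ plus
\[
\|\gamma\|^2-Q(\gamma)+Q(v+s)+\ip{\gamma}{s}
=2\|s\|^2+\|\zeta\|^2-Q(\zeta)+Q(v)+3\ip{s}{\zeta}+2Q(s,v-\zeta).
\]
The last two terms are the increment of $\Psi$:
\begin{align*}
\Psi^+-\Psi&=\ip{s}{2(z^+-z)-3\re(v^+-v)}+\ip{s^+-s}{2z^+-3\re v^+}\\
&=2Q(s,v-\zeta)+3\ip{s}{\zeta}+O(\delta D).
\end{align*}
Therefore
\[
\En-\En^+=(1-\beta^2)\|V\|^2+2\|s\|^2+\big(\|\zeta\|^2-Q(\zeta)\big)+\tfrac12Q(v)+\tfrac12Q(v^+)+O(\delta D).
\]
The term $\|\zeta\|^2-Q(\zeta)$ is nonnegative by Eq.~\eqref{eq:Q}, so we may keep only one eighth of it. Since $Q(\zeta)\le2Q(v)+2Q(v^+)+O(\delta D)$, the terms after the first add up to at least
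\[
2\|s\|^2+\tfrac18\|\zeta\|^2+\tfrac14Q(v)+\tfrac14Q(v^+)-O(\delta D)\ge cD .
\]
\epf

\subsection{The error cannot concentrate on one frame}

The next lemma adapts Morrey's argument for elliptic systems in the plane \cite{morrey}.

\begin{lemma}\label{lem:hole}
There is $\eta\in(0,1/40]$ with the following property. Let $\max_j[u]_j\le\delta$, $\sigma\le\delta$ and $z=\nabla G(u)$. Let $\xi\in S_k\cap\Omega_0$, and let $I(r)$ be the sum of $[u]_j^2$ over the frames meeting $B_r=B(\xi,r)$. Then for every integer $R\ge1$,
\[
[u]_k\lesssim R^{-20\eta}I(6\ell R)^{1/2}+R^{3/2}\big(\|z\|_{B_{6\ell R}}+\sigma\big).
\]
The same bound holds for arbitrary $u$ with $z=Hu$ and $\sigma=0$.
\end{lemma}

\pf Fix an integer $r\ge3\ell$, and put $I_\pm=I(r\pm3\ell)$ and $\Delta=I_+-I_-$. Consider the ring
\[
T=\{\xi'\in\Omega_0:\ r-\ell\le|\xi'-\xi|\le r+\ell\}.
\]
It has $O(r)$ pixels and is connected or empty. Indeed, each of its pixels is joined within $T$ to the contour $|\xi'-\xi|=r-\ell$. If two adjacent sides of this contour meet $\Omega_0$, so does their common corner. If two opposite sides meet $\Omega_0$, so does a third, because $\Omega_0$ is a square.

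Let $c_0$ be the value of $\im u$ at a pixel of $T$, or at $\xi$ if $T$ is empty. Put $h=(u-ic_0)\mathbf{1}_{B_r}$. We estimate the terms of the identity $\ip{z}{h}=\sum_jG_j'(u)h$.

Every frame meeting $T$ is counted in $\Delta$. Cauchy--Schwarz along simple paths in $T$ gives $|u-ic_0|\lesssim\sqrt{r\Delta}$ on these frames. The $O(r)$ frames that meet both $B_r$ and its complement are among them. They contribute at most
\[
C\sum_j([u]_j+\sigma)\sqrt{r\Delta}\lesssim r\Delta+r^2\sigma^2
\]
in absolute value. A frame inside $B_r$ contributes $G_j'(u)u\ge Q_j(u)-C\delta[u]_j^2-C\sigma[u]_j$. By Eq.~\eqref{eq:regular}, the sum of $Q_j(u)$ over these frames is at least $cI_-$. Finally, paths of length $O(r)$ in $\Omega_0\cap B_{r+\ell}$ give $\|h\|\lesssim r^{3/2}\sqrt{I_+}$. Altogether,
\[
I_-\lesssim\delta I_+ +r\Delta+r^2\sigma^2+\big(r\sigma+r^{3/2}\|z\|_{B_r}\big)\sqrt{I_+}.
\]
Using $I_+=I_-+\Delta$ and Young's inequality, we get $I_-\lesssim r\Delta+r^3(\|z\|_{B_r}^2+\sigma^2)$.

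Now take $r=(6j+3)\ell$ and $I_j=I(6j\ell)$. There are $C_0\ge1$ and $0\le M\lesssim R^3(\|z\|^2_{B_{6\ell R}}+\sigma^2)$ such that $I_j\le C_0(j+1)(I_{j+1}-I_j)+M$ for $0\le j<R$. Equivalently,
\[
I_{j+1}-M\ge\Big(1+\frac1{C_0(j+1)}\Big)(I_j-M).
\]
The product of these factors is at least $R^{1/C_0}$. Hence $[u]_k^2\le I_0\le M+R^{-1/C_0}I_R$, and we take $\eta=1/(40C_0)$. For the last statement, replace $G_j$ by $Q_j/2$.
\epf

We apply the lemma to the cubic quantity
\[
\Gamma=\sum_k[u]_k\,\alpha_k^2,\qquad\alpha_k=[u]_k+\|v\|_{S_k}.
\]
At a tame time $\tau\ge\tau_0$ we have $\alpha_k\lesssim\delta$ and $\sum_k\alpha_k^2\lesssim Y/t^2$. Take $R=\lfloor t^{1/10}\rfloor$, so that $6\ell R\le t$. By (T2) and $\sigma\le1/t$,
\[
[u]_k\lesssim t^{-\eta}+R^{3/2}\|z\|_{B(\xi_k,6\ell R)},\qquad\xi_k\in S_k\cap\Omega_0 .
\]
The squares of these local norms of $z$ add up to $O(R^2D)$. Since $R^{5/2}\le t^{1/4}$, Cauchy--Schwarz yields
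\begin{equation}\label{eq:Gamma}
t\,\Gamma\lesssim t^{-1-\eta}Y+t^{1/4}\sqrt{YD}.
\end{equation}

\subsection{The accelerated rate along tame runs}

\begin{lemma}\label{lem:rate}
Let $\tau_0\le\tau_1<\tau$, and let a run be tame at times $\tau_1,\dots,\tau-1$. Then
\[
\max_{\tau_1\le j\le\tau}Y_j+\sum_{j=\tau_1}^{\tau-1}(j+3)^2D_j\lesssim Y_{\tau_1}+t^2\nu^2 .
\]
\end{lemma}

\pf We use a Lyapunov function of the type in \cite{SBC,ADR}, with the velocity in the cross term replaced by $m=\bar xV$. The imaginary part of $m$ is the angular momentum of a pixel. Pixelwise,
\begin{equation}\label{eq:m}
\begin{aligned}
m&=e^{2\rho}(1-e^{-v})=v+O\big((|\rho|+|v|)|v|\big),\\
m^+&=\bar xV^+ +|V^+|^2=\beta m-\gamma+|V^+|^2+O(|v||\gamma|).
\end{aligned}
\end{equation}
The point is that the quadratic term $|V^+|^2$ is real. Put
\[
P=\ip{u}{m},\qquad W=t^2\En+2tP+\|u\|^2 .
\]
We claim that at every tame time $\tau\ge\tau_0$,
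\begin{equation}\label{eq:W}
W^+-W\le-ct^2D+C\big(t^{-1-\eta}Y+\nu\sqrt Y+t\nu^2\big).
\end{equation}
Let $\mathcal{R}$ denote any quantity with
\[
|\mathcal{R}|\lesssim t^{-3/2}Y+t^{1/4}\sqrt{YD}+tD+t\Gamma+\nu\sqrt Y+t\nu^2 .
\]
We repeatedly use $\|v\|,[u]\le\sqrt Y/t$, together with $\sum_\xi|\rho||v|^2\lesssim\Gamma$ and $\sum_\xi|v|^3\lesssim\|v\|\sqrt D$. By Eq.~\eqref{eq:small}, the quantities $\sqrt Y\|v^+-v\|$ and $t\|v^+-v\|^2$ are of type $\mathcal{R}$.

\emph{First term of $W$.} Its increment is $(t+1)^2(\En^+-\En)+(2t+1)\En$. We have $(t+1)^2(1-\beta^2)\ge4t$ and $t\|V\|^2=t\|v\|^2+\mathcal{R}$. Lemma~\ref{lem:energy} and Eq.~\eqref{eq:G} give
\begin{equation}\label{eq:W1}
(t+1)^2\En^+-t^2\En\le-2t\|v\|^2+4tG(u)-ct^2D+\mathcal{R}.
\end{equation}

\emph{Second term.} By Eq.~\eqref{eq:m},
\[
P^+=\beta P-\ip{u}{\gamma}+\ip{\rho}{|V^+|^2}+\ip{v^+}{m^+}+O\big(\|u\|_\infty\|v\|\sqrt D\big).
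\]
The last term is $\mathcal{R}/t$ by (T3). The third is $O(\Gamma+\|v^+-v\|^2)=\mathcal{R}/t$. The fourth is
\[
\|v^+\|^2+O\Big(\sum_\xi(|\rho|+|v^+|)|v^+|^2\Big)=\|v\|^2+\mathcal{R}/t .
\]
Next, $\ip{u}{\gamma}=\ip{u}{z}+O([u][a])$. Expanding $\lambda\mapsto G_k(\lambda u)$ and its derivative about $\lambda=0$ gives
\[
\ip{u}{z}=2G(u)+O\big(\Gamma+\sigma[u]^2+\nu[u]+\nu^2\big).
\]
Since $t\sigma\le1$, we obtain $P^+=\beta P+\|v\|^2-2G(u)+\mathcal{R}/t$. As $(t+1)\beta-t=-1-2/t$ and $|P|\lesssim Y/t$, it follows that
\begin{equation}\label{eq:W2}
2(t+1)P^+-2tP=-2P+2t\|v\|^2-4tG(u)+\mathcal{R}.
\end{equation}

\emph{Third term.} By Eq.~\eqref{eq:m} and (T3), $|P-\ip{u}{v}|\lesssim t^{1/4}([u]+\|v\|)\|v\|\lesssim t^{-7/4}Y$. Hence
\begin{equation}\label{eq:W3}
\|u^+\|^2-\|u\|^2=2\ip{u}{v^+}+\|v^+\|^2=2P+\mathcal{R}.
\end{equation}

Adding Eqs.~\eqref{eq:W1}--\eqref{eq:W3} gives $W^+-W\le-ct^2D+\mathcal{R}$. Now Eq.~\eqref{eq:Gamma} and Young's inequality, applied to $t^{1/4}\sqrt{YD}=(t\sqrt D)(t^{-3/4}\sqrt Y)$, prove Eq.~\eqref{eq:W}.

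It remains to compare $W$ with $Y$. This uses only (T1) with $C\delta$, so it also applies at the final time. Put $\psi=tv+u$. Since $|\Psi|\lesssim\delta\|v\|([u]+\nu+\|v\|)$,
\[
W=\|\psi\|^2-\tfrac12Q(\psi-u)+2t^2G(u)+O\big(\delta(Y+t^2\nu^2)\big).
\]
Also $\frac12Q(\psi-u)\le\frac34\|\psi\|^2+\frac32Q(u)$. For large $\tau_0$ we conclude that
\[
|W|\lesssim Y+t^2\nu^2,\qquad c\big(\|\psi\|^2+t^2[u]^2\big)\le W+C\delta Y+Ct^2\nu^2 .
\]
The identity $\psi_j=(j+4)u_j-(j+3)u_{j-1}$ shows that $u_j$ is a convex combination of $u_{\tau_1}$ and $\psi_{\tau_1+1},\dots,\psi_j$. Let $Y^*$ be the maximum in the lemma. Summing Eq.~\eqref{eq:W} gives
\[
Y^*\lesssim Y_{\tau_1}+t^2\nu^2+t\nu\sqrt{Y^*}+(\delta+\tau_0^{-\eta})Y^* .
\]
Thus $Y^*\lesssim Y_{\tau_1}+t^2\nu^2$. Summing Eq.~\eqref{eq:W} once more bounds the terms $D_j$.
\epf

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:small}

Use Eq.~\eqref{eq:crude} up to time $\tau_0$ and Lemma~\ref{lem:rate} afterwards. Any run that is tame at all times before $\tau$ then satisfies
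\begin{equation}\label{eq:Y}
Y_\tau\lesssim\|u_0\|^2+t^2\nu^2 .
\end{equation}
We prove the following claim by induction on $\tau$, for a sufficiently small $\epsilon$: \emph{every run with $\|u_0\|_\infty\le\epsilon$ and $t\sigma\le\epsilon$ is tame at times $0,\dots,\tau$.} The induction is over all such runs at once. The case $\tau=0$ is clear.

Take such a run at time $\tau\ge1$. It is tame before $\tau$, so $u_\tau$ is defined. Fix $\xi\in\Omega$. Define a truncated run $\tilde u$ by setting $u_0$ to zero outside $B(\xi,4\ell t)$, and $\e_k$ to zero for the frames that miss this ball. One AWF step at a pixel uses only the frames containing that pixel. Hence
\begin{equation}\label{eq:cone}
\tilde u_j=u_j\quad\text{on }B(\xi,3\ell t)\quad\text{for all }j\le\tau .
\end{equation}
The truncated run satisfies the hypotheses of the claim, so it too is tame before $\tau$. With $\bar t=\min(t,n)$, its data obey $\|\tilde u_0\|^2+t^2\tilde\nu^2\lesssim\epsilon^2\bar t^{\,2}$. Eqs.~\eqref{eq:Y} and \eqref{eq:sobolev}, the latter with $r=\bar t$, give
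\[
\|\tilde v_\tau\|^2+[\tilde u_\tau]^2\lesssim\epsilon^2,\qquad\|\tilde u_\tau\|_\infty\lesssim\epsilon(1+\log t).
\]
For small $\epsilon$, Eq.~\eqref{eq:cone} now yields (T1)--(T3) for the original run at $\xi$ and on the frames meeting $B(\xi,t)$. Since $\xi$ was arbitrary, the claim follows.

Under the hypotheses of the theorem, take $u_0=\Log(\f_0/\f_*)$ and $\epsilon_0$ small. Then the claim applies and Eq.~\eqref{eq:Y} holds. By (T1) and Eqs.~\eqref{eq:G} and \eqref{eq:sobolev},
\begin{equation}\label{eq:convert}
\Lc(\f_\tau)+\err(\f_\tau)+n^{-2}\dist^2(\f_\tau,\f_*)\lesssim[u_\tau]^2+\nu^2 .
\end{equation}
This proves Eq.~\eqref{eq:main}.
\epf

\subsection{Proof of Theorem~\ref{thm:large}}

Here $\sigma=\nu=0$. We choose $\theta$ small, and then $\epsilon$ small and $n_0$ large, independently of each other. After multiplying $\f_0$ by a constant phase, we may assume that $\phi$ vanishes at some pixel. For $n<n_0$ the result follows from Theorem~\ref{thm:main} by decreasing $\epsilon_0$, so let $n\ge n_0$. Put
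\[
\lambda=\epsilon n^{\theta-1},\qquad t_1=\lfloor n^{1-\theta}\rfloor,\qquad\tau_1=t_1-3\ge\tau_0 .
\]
Let $\mathcal{D}$ be the class of runs with $u_0=i\phi+\varrho$, where $\|\varrho\|_\infty\le\epsilon$ and $\phi$ is real, $\lambda$-Lipschitz and zero at some pixel. Then $\|\phi\|_\infty\lesssim\epsilon n^\theta$. For small $\epsilon_0$, the run in the theorem belongs to $\mathcal{D}$.

To truncate a run at a pixel $\xi$ and time $\tau$, set $\varrho$ to zero outside $B(\xi,4\ell t)$. Replace $\phi$ by $\phi-\phi(\xi)$, clipped in absolute value at $\lambda(8\ell t-|\cdot-\,\xi|)_+$. The truncated run belongs to $\mathcal{D}$, and its data are supported in $B(\xi,8\ell t)$. AWF commutes with constant phase factors, so Eq.~\eqref{eq:cone} becomes
\begin{equation}\label{eq:cone2}
\tilde u_j=u_j-i\phi(\xi)\quad\text{on }B(\xi,3\ell t)\quad\text{for all }j\le\tau .
\end{equation}

\paragraph{Step 1: early times.}
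If $t\le t_1$, the truncated data have maximum norm $O(\lambda t+\epsilon)=O(\epsilon)$. Section~\ref{sec:small} applies to them and gives $\tilde Y_\tau\lesssim\epsilon^2t^2$. By Eq.~\eqref{eq:cone2}, every run in $\mathcal{D}$ is therefore defined and satisfies (T1) up to time $\tau_1$. Summing the local bounds over a cover by balls of radius $t$ gives
\begin{equation}\label{eq:early}
\|u_\tau-i\phi\|^2+t^2\big(\|v_\tau\|^2+[u_\tau]^2\big)\lesssim\epsilon^2n^2\qquad(t\le t_1).
\end{equation}
If $\phi$ and $\varrho$ are supported in a ball of radius $8\ell r$ with $r\ge t_1$, then $u_\tau$ is supported in a ball of radius $9\ell r$. In that case $n$ can be replaced by $\min(r,n)$ in Eq.~\eqref{eq:early}.

\paragraph{Step 2: the induction.}
We show by induction on $\tau\ge\tau_1$ that every run in $\mathcal{D}$ is tame at times $\tau_1,\dots,\tau$. This will prove the theorem. Indeed, Lemma~\ref{lem:rate} and Eq.~\eqref{eq:early} then give $t^2[u_\tau]^2\lesssim N+\|\phi\|^2$ at all times, and Eq.~\eqref{eq:convert} applies.

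Fix $\tau\ge\tau_1$ and $\xi\in\Omega$, and truncate the run at $(\xi,\tau)$. From now on all symbols refer to the truncated run. By the induction hypothesis it is tame at the times $j$ with $\tau_1\le j<\tau$. Step~1 and Lemma~\ref{lem:rate} give
\begin{equation}\label{eq:big}
\max_{\tau_1\le j\le\tau}Y_j+\sum_{\tau_1\le j<\tau}(j+3)^2D_j\lesssim\epsilon^2n^{2\theta}\,\bar t^{\,2},\qquad\bar t=\min(t,n).
\end{equation}
Thus $[u_\tau]\lesssim n^\theta$, and $\|u_\tau\|_\infty\lesssim n^\theta\log n$ by Eq.~\eqref{eq:sobolev}. The constant subtracted in Eq.~\eqref{eq:cone2} is $O(n^\theta)$, and $t\ge t_1$. For small $\theta$ and large $n_0$, this proves (T2) and (T3) at $\xi$ for the original run.

It remains to prove (T1) for the truncated run. For $t=t_1$ this is Step~1. For $t\ge n^{1+\theta}$ it follows from Eq.~\eqref{eq:big}. So assume that $t_1<t<n^{1+\theta}$. In this range the total energy may be large. We show that almost all of it lies in a linear wave that is small on every frame, using the relative energy method \cite{dafermos}.

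Write $O^*(n^b)$ for $O(n^{b+C'\theta})$, where $C'$ is a numerical constant. By Eqs.~\eqref{eq:big} and \eqref{eq:Gamma}, on the time interval from $\tau_1$ to $\tau$,
\begin{equation}\label{eq:sizes}
\|u\|=O^*(n),\quad\|v\|+[u]=O^*(1),\quad\sum_jD_j=O^*(1),\quad\sum_j\Gamma_j=O^*(n^{1-\eta}),
\end{equation}
where the sums run over $\tau_1\le j<\tau$. Also $\|u\|_\infty=O^*(n^{1/4})$ on this interval.

\paragraph{Step 3: the linear wave.}
Let $\chi$ be the projection of $i\phi$ onto the eigenspaces of $H$ with eigenvalues at most $t_1^{-2}$. For real $r\ge0$ put
\[
\dot\Phi_r=\cos(r\sqrt H)\chi,\qquad\Phi_r=\int_0^r\dot\Phi_{r'}\,dr'.
\]
Then $\ddot\Phi=-H\Phi$ and $\|\dot\Phi_r\|^2+Q(\Phi_r)=\|\chi\|^2$. Since $[i\phi]\lesssim\lambda\bar t$, the spectral theorem gives
\[
\|\dot\Phi_r\|=O^*(n),\qquad[\dot\Phi_r]=O^*(1),\qquad\|H\dot\Phi_r\|=O^*(n^{-1}).
\]
For $r\le n^{1+\theta}$ it follows that $\|H\Phi_r\|=O^*(1)$ and $[H\Phi_r]\lesssim\|H\Phi_r\|/t_1=O^*(n^{-1})$. Eq.~\eqref{eq:sobolev} and the linear case of Lemma~\ref{lem:hole}, with $R=\lfloor n^{1/10}\rfloor$, give
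\begin{equation}\label{eq:wave}
\|\dot\Phi_r\|_\infty=O^*(1),\qquad\|\re\dot\Phi_r\|_\infty\le\max_k[\dot\Phi_r]_k=O^*(n^{-\eta}),\qquad\max_k[\Phi_r]_k=r\,O^*(n^{-\eta}).
\end{equation}

\paragraph{Step 4: the cross term is almost conserved.}
In Steps 4 and 5, $t$ runs over the time interval under consideration, while $\bar t$ keeps its value from Eq.~\eqref{eq:big}. Define
\[
J=tm+u,\qquad X=\ip{J}{\dot\Phi_t}+Q(tu,\Phi_t),\qquad Z=\|J-\dot\Phi_t\|^2+Q(tu-\Phi_t).
\]
By Step~3, both $\|\dot\Phi_{t+1}-\dot\Phi_t+H\Phi_{t+1}\|$ and $[\Phi_{t+1}-\Phi_t-\dot\Phi_{t+1}]$ are $O^*(n^{-1})$. Therefore
\begin{equation}\label{eq:X}
X^+-X=\ip{J^+-J+tHu}{\dot\Phi_{t+1}}+\ip{(t+1)v^+-tm}{H\Phi_{t+1}}+O^*(1).
\end{equation}
Eqs.~\eqref{eq:small} and \eqref{eq:m} give $\|v^+-m\|\lesssim\|v\|/t+\sqrt D+\sqrt\Gamma$. So the second term is $O^*(1)+O^*(n)(\sqrt D+\sqrt\Gamma)$. For the first term, Eq.~\eqref{eq:m} gives
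\[
J^+-J+tHu=\big(v^+-m-\tfrac2tm\big)+\big(tHu-(t+1)\gamma\big)+(t+1)|V^+|^2+O(t|v||\gamma|).
\]
We pair each of these four terms with $\dot\Phi=\dot\Phi_{t+1}$. The first gives $O^*(1)+O^*(n)(\sqrt D+\sqrt\Gamma)$. By Eq.~\eqref{eq:taylor}, the second gives at most a constant times
\[
t\sum_k[u]_k^2[\dot\Phi]_k+\big(t[a]+[u]\big)[\dot\Phi]=O^*(n^{1-\eta})+O^*(n)\sqrt D .
\]
The third is real, so it gives $O(t\|\re\dot\Phi\|_\infty\|v^+\|^2)=O^*(n^{1-\eta})$. The fourth gives $O^*(n)\sqrt D$ by Eq.~\eqref{eq:wave}.

There are $O^*(n)$ time steps. Sum Eq.~\eqref{eq:X} using Cauchy--Schwarz and Eq.~\eqref{eq:sizes}, and sum Eq.~\eqref{eq:W} as well. We obtain
\begin{equation}\label{eq:drift}
|X_\tau-X_{\tau_1}|=O^*(n^{2-\eta/2}),\qquad W_\tau\le W_{\tau_1}+O^*(n^{2-\eta}).
\end{equation}

\paragraph{Step 5: the remainder has small energy.}
Each of $2G(u)-Q(u)$, $\|V\|^2-\|m\|^2$ and $\Psi$ is $O(\sum_k\alpha_k^3)$. Expanding $Z$ therefore gives
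\begin{equation}\label{eq:Z}
W-2X+\|\chi\|^2=Z-\tfrac12Q(tv)+O\Big(t^2\sum_k\alpha_k^3\Big).
\end{equation}
Put $\omega_k=\|J-\dot\Phi_t\|_{S_k}+[tu-\Phi_t]_k$, so that $\sum_k\omega_k^2\lesssim Z$. We have $|v|\lesssim|m|$ and $tm=(J-\dot\Phi_t)+\dot\Phi_t-u$. Hence Eq.~\eqref{eq:wave} gives
\begin{equation}\label{eq:alpha}
\alpha_k\lesssim\omega_k/t+O^*(n^{-\eta}).
\end{equation}
Split the frames according to which term on the right is larger, and recall that $\alpha_k\lesssim\delta$. This yields $t^2\sum_k\alpha_k^3\le C\delta Z+O^*(n^{2-\eta})$. Next, $tv=(J-\dot\Phi_t)+(\dot\Phi_t-u)+t(v-m)$ and $\|v-m\|^2\lesssim\sum_k\alpha_k^3$. By Eq.~\eqref{eq:Q},
\[
\tfrac12Q(tv)\le\tfrac34Z+O^*(1)+Ct^2\sum_k\alpha_k^3 .
\]
For small $\delta$, the left side of Eq.~\eqref{eq:Z} thus lies between $Z/8$ and $2Z$, up to $O^*(n^{2-\eta})$. With Eq.~\eqref{eq:drift}, this gives
\[
Z_\tau\lesssim Z_{\tau_1}+O^*(n^{2-\eta/2}).
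\]

At the initial time, the spectral theorem gives
\[
\|i\phi-\dot\Phi_{t_1}\|^2+Q(\Phi_{t_1})\le2t_1^2Q(i\phi)\lesssim(t_1\lambda\bar t)^2\le\epsilon^2\bar t^{\,2}.
\]
Together with the localized form of Eq.~\eqref{eq:early}, this shows that $Z_{\tau_1}\lesssim\epsilon^2\bar t^{\,2}$. At time $\tau$, Eq.~\eqref{eq:alpha} now gives
\[
\max_k\alpha_k\lesssim\epsilon+O^*(n^{-\eta/4}).
\]
This is at most $\delta$ when $\theta$ and $\epsilon$ are small and $n_0$ is large. So (T1) holds for the truncated run. By Eq.~\eqref{eq:cone2} it holds for the original run at $\xi$ and on the frames containing $\xi$, which completes the induction.
\epf

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\varphi:\mathbb{R}\to[0,1]$ be $1$-periodic and $4$-Lipschitz, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\frac34]$. For a multiple $R\le n$ of $16$, take $\f_*(\xi)=\exp(i\epsilon\varphi(\xi_1/R))$. Choose $\lfloor n/R\rfloor$ disjoint segments of $R$ consecutive pixels in each row of $\Omega_0$. Let $\mathcal{N}(q)$ be the Euclidean distance, on these segments, from $q$ to the functions that are constant on each segment. This is a seminorm bounded by $\|q\|_2$. By the one-dimensional Poincar\'e inequality and the covering assumption,
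\[
\dist(\f,\f_*)\ge\mathcal{N}(\f/\f_*),\qquad\err(\f)\gtrsim\mathcal{N}(\f/\f_*)^2/R^2 .
\]
It therefore suffices to prove $\mathcal{N}(\f/\f_*)\gtrsim\epsilon\sqrt N$, with $R\lesssim\tau$ in (a) and $R\lesssim\sqrt\tau$ in (b).

(a) We use the zero-propagation argument of \cite{nesterov}. The gradient vanishes at $\xi$ if, on $B(\xi,\ell)$, the query point equals $1$ and $\f_*$ is constant. By induction, after $\tau$ gradients the output equals $1$ at every $\xi$ such that $\f_*$ is constant on $B(\xi,\ell\tau)$. Take $R=16\ell\tau$. Each segment then has at least $R/8$ pixels where $\f/\f_*=1$, and at least $R/8$ where $\f/\f_*=e^{-i\epsilon}$. This gives the required bound.

(b) The quadratic
\[
\f'\mapsto\|\A\f'\|_2^2-2\re\big((\mathbf{b}\sgn(\A\f))^H\A\f'\big)+\|\mathbf{b}\|_2^2
\]
majorizes $\Lc$ and agrees with it at $\f$. This gives the descent inequality of \cite{AWF}, namely $\|\f_{j+1}-\f_j\|_2^2\le\bar\mu(\Lc(\f_j)-\Lc(\f_{j+1}))$. Hence, for $j\le\tau$,
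\[
\|\f_j-\mathbf{1}\|_2^2\le\tau\bar\mu\Lc(\mathbf{1})\lesssim\tau\err(\mathbf{1})\lesssim\tau\epsilon^2N/R^2 .
\]
On the other hand, $\mathcal{N}(\mathbf{1}/\f_*)\gtrsim\epsilon\sqrt N$. Take $R=16\lceil C\sqrt\tau\rceil$ with $C$ large and use the triangle inequality.
\epf

\subsection{Proof of Proposition~\ref{prop:generic}}

We use $z$-transforms, as in the uniqueness theory of \cite{CF}. For $\psi\in\mathbb{C}^S$ let $\hat\psi(z)=\sum_\xi\psi(\xi)z^\xi$ and $\hat\psi^*(z)=\sum_\xi\overline{\psi(\xi)}z^{-\xi}$. Call $\psi$ \emph{good} if $\mathbf{F}\psi$ has no zero entry and the real-linear map $h\mapsto\re(\overline{\mathbf{F}\psi}\,\mathbf{F}h)$ has kernel exactly $i\mathbb{R}\psi$. Because the detector is oversampled, $h$ lies in this kernel if and only if
\begin{equation}\label{eq:kernel}
\hat\psi^*\hat h+\hat\psi\,\hat h^*=0 .
\end{equation}

The kernel always contains $i\psi$. If $\psi$ is the indicator of an extreme point of $S$, which we translate to the origin, then $S\cap(-S)=\{0\}$ and Eq.~\eqref{eq:kernel} forces $h\in i\mathbb{R}\psi$. So some minor of order $2|S|-1$ is a nonzero real polynomial in $\psi$, and almost every $\psi$ is good. Consequently, for almost every $\mathbf{p}$, the products of $\mathbf{p}$ with the finitely many patterns in $\mathcal{V}^S$ are all good.

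For each of these patterns, the term $j=k$ in Eq.~\eqref{eq:regular} is a quadratic form that is positive definite modulo imaginary constants. This form depends continuously on the pattern, always annihilates the imaginary constants, and is unchanged by a constant phase factor. A single $\kappa>0$ therefore works near all the patterns.

For the Gaussian probe, first note that the kernel condition holds whenever $\psi$ has support $S$ and $\hat\psi,\hat\psi^*$ are coprime Laurent polynomials. Indeed, Eq.~\eqref{eq:kernel} then implies that $\hat\psi$ divides $\hat h$. Newton polygons add under multiplication, so the quotient is a constant, and Eq.~\eqref{eq:kernel} makes it imaginary.

Now put $q=e^{-a}$ and $P_q(z)=\sum_{|j|\le s}q^{j^2}z^j$. The two transforms of the probe are $P_q(z_1)P_q(z_2)$ and $P_{\bar q}(z_1)P_{\bar q}(z_2)$. For fixed $z\ne0$ we have $P_q(z)\to1$ as $q\to0$. The resultant of $z^sP_q$ and $z^sP_{q'}$ is therefore a nonzero polynomial in $(q,q')$, and it is nonzero at $(q,\bar q)$ for almost every $q$. Likewise, $P_q$ vanishes at a detector frequency for only finitely many $q$. Hence the probe is good for almost every $a$.
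\epf

\subsection{Proof of Proposition~\ref{prop:cycle}}

The orbit is a regular polygon, like the heavy-ball cycles in \cite{GTD}. Write $\mathbf{u}(\alpha)=(\cos\alpha,\sin\alpha)$, and take the probes $\mathbf{u}(15^\circ)$, $\mathbf{u}(45^\circ)$ and $\mathbf{u}(75^\circ)$. With the unnormalized two-point DFT, the rows of $\A$ are $\mathbf{u}(\pm15^\circ)$, $\mathbf{u}(\pm45^\circ)$ and $\mathbf{u}(\pm75^\circ)$. Thus $\A^H\A=3\mathbf{I}$. Let
\[
\f_*=b\,(1,i),\qquad b=\frac{3}{2(\cos15^\circ+\cos45^\circ+\cos75^\circ)} .
\]
All six measured amplitudes equal $b$. The gradient step maps a real vector $\mathbf{y}$ to $\frac b3\A^T\sgn(\A\mathbf{y})$. This equals $\mathbf{u}(30^\circ j)$ whenever the angle of $\mathbf{y}$ differs from $30^\circ j$ by less than $15^\circ$.

Start from $\f_0=(2,-\frac12)$. Since $\frac14<\tan15^\circ$, we get $\f_1=\mathbf{u}(0^\circ)$. Then $\mathbf{y}_1=(\frac12,\frac14)$, so $\f_2=\mathbf{u}(30^\circ)$. For $\tau\ge2$ we have $\beta_\tau\in[\frac35,1)$. If $\f_\tau$ is the unit vector $30^\circ$ ahead of $\f_{\tau-1}$, then $\mathbf{y}_\tau$ is ahead of $\f_\tau$ by an angle with tangent
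\[
\frac{\beta_\tau/2}{1+\beta_\tau(1-\sqrt3/2)}\in(0.277,\,0.5)\subset(\tan15^\circ,\tan45^\circ).
\]
By induction, $\f_\tau=\mathbf{u}(30^\circ(\tau-1))$ for all $\tau\ge1$.
\epf

\end{document}
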